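# On the Effective-Horizon Bound for Inverse Reinforcement Learning: A Short Proof and Its Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

Inverse reinforcement learning (IRL) can plan with a smaller discount factor than the expert used. Xu, Doshi-Velez and Hsu bound the resulting loss by a sampling term plus a horizon term. We give a two-step proof of their theorem for the reward estimates that their argument treats. The sampling error they bound by concentration is identically zero, and what remains is a comparison of two geometric series. The bound therefore holds with probability one, even without its sampling term. The printed theorem can also be read as a guarantee for rewards computed from demonstrations alone. We show that this reading is false in general for every learning algorithm, determine exactly when it is true, and recover the bound for all sample sizes when the loss is averaged over the expert's stationary distribution.

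## 1 Introduction

Inverse reinforcement learning [7] seeks a reward function that explains an expert's behavior. Turning that reward into a policy requires a discount factor, which sets the *effective horizon* of the learner.

The main theorem of Xu, Doshi-Velez and Hsu [11, Theorem 4.1] bounds the loss of this policy. Their proof parametrizes the feasible rewards and bounds the reward error by an error in the estimated expert policy. It then computes the expectation of that error, applies McDiarmid's inequality and a union bound, and finishes with three lemmas on value functions.

How much of this is needed? A deterministic expert never demonstrates a wrong action, so the error in question vanishes on every sample. Once this is seen, one inequality between discounted sums completes the proof. We use no probability estimate and no result from [11].

The short proof also exposes the theorem's scope. Its statement says that the reward is estimated from expert data, but does not say how. Its proof concerns a feasible reward chosen to be close to the unknown true reward. **We prove the theorem in full for these estimates. We do not prove it for arbitrary IRL algorithms, because that statement is false.** Section 5 gives a counterexample that defeats every learner, and proves the learner version for exactly those parameters at which it holds.

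## 2 Related works

**Loss from a Shorter Horizon.** Petrik and Scherrer [8] bound the change in value caused by lowering the discount factor. Jiang et al. [4, Lemma 1] give the version for a fixed policy that is used in [11]. Our Lemma 4.3 is their comparison applied to the difference of two policies, and the idea is theirs. Our simplification lies in showing that the statistical argument of [11], which builds on the feasible sets of Metelli et al. [6], can be removed. We know of no other proof of the theorem.

**Limits of Learning from Demonstrations.** Rajaraman et al. [9] prove lower bounds for imitation learning by randomizing the expert's actions at unobserved states. We use their device in Section 5. Lazzati et al. [5] show that the feasible set requiring optimality at all states cannot be learned under partial coverage. They also note that indicator rewards explain any demonstrated actions. Our averaged bound combines the counting argument of Blumer et al. [1] with the error-compounding argument of Ross and Bagnell [10], a standard route in behavior cloning [3]. The count of unobserved states is the classical occupancy problem [2].

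## 3 Problem formulation

Let $S$ and $A$ be finite state and action spaces, with transition function $P$. Rewards map $S\times A$ into $[0,R_{\max}]$, where $R_{\max}>0$, and discount factors lie in $(0,1)$. A policy $\pi:S\to A$ has value
$$
V^\pi_{R,\gamma}(s)=\sum_{t\ge0}\gamma^t\,\mathbb E^\pi_s[R(s_t,a_t)].
$$
It is optimal for $(R,\gamma)$ if it maximizes this value at every state.

The expert policy $\pi^E$ is deterministic and optimal for the true pair $(R_0,\gamma_0)$. The data $D$ consist of $N\ge1$ pairs of the form $(s,\pi^E(s))$. Given an estimate $(\widehat R,\widehat\gamma)$, let $\widehat\pi$ be any policy optimal for it.

**Definition 3.1 (Policy Class [11]).** The class $\Pi_{\widehat\gamma}$ consists of the policies that are optimal at discount $\widehat\gamma$ for some reward having a unique maximizing action in each state.

For $\delta\in(0,1)$, write
$$
h_0=\frac1{1-\gamma_0},\qquad h=\frac1{1-\widehat\gamma},\qquad L=\log\frac{|S||\Pi_{\widehat\gamma}|}{2\delta}.
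$$
We assume $L\ge0$, so that the bound below is defined. This is automatic when $|S|\ge2$.

The estimated expert policy of [11, Section 4.4] is a vote. It sets $\widehat\pi^E(a\mid s)=1$ if $a$ appears with $s$ in $D$ strictly more often than every other action, and $\widehat\pi^E(a\mid s)=0$ otherwise.

**Definition 3.2 (Matched Estimate).** An estimate $(\widehat R,\widehat\gamma)$ is *matched* if there is a function $\zeta\ge0$ such that, for all $s$ and $a$,
$$
|R_0(s,a)-\widehat R(s,a)|\le\zeta(s,a)\,\mathbf 1\{a\ne\pi^E(s)\}\,\mathbf 1\{\widehat\pi^E(a\mid s)>0\}.\tag{1}
$$

In the notation of [11], condition (1) reads $|R_0-\widehat R|\le\bar B^{\pi^E}B^{\widehat\pi^E}\zeta$. Their Theorem 4.4 selects $\widehat R$ to satisfy it, and it is the only link between $\widehat R$ and $R_0$ that their proof goes on to use. They also require feasibility of $\widehat R$, a bound on $\zeta$, and $\widehat\pi\in\Pi_{\widehat\gamma}$. We omit these requirements, which only enlarges the set of estimates covered. A matched estimate that explains the data always exists, since $(R_0,\gamma_0)$ is one.

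## 4 Analysis

### 4.1 Overview

**Theorem 4.1.** *For every data set $D$ and every matched estimate $(\widehat R,\widehat\gamma)$,*
$$
\bigl\|V^{\pi^E}_{R_0,\gamma_0}-V^{\widehat\pi}_{R_0,\gamma_0}\bigr\|_\infty
\le
\frac{2R_{\max}}{(1-\widehat\gamma)^2}\sqrt{\frac1{2N}\log\frac{|S||\Pi_{\widehat\gamma}|}{2\delta}}
+\frac{|\gamma_0-\widehat\gamma|}{(1-\gamma_0)(1-\widehat\gamma)}R_{\max}.\tag{2}
$$
*The inequality remains true when the first term on the right is deleted.*

For $\widehat\gamma\le\gamma_0$, the range studied in [11], this is their inequality with the same constants, and with probability one in place of $1-\delta$. For $\widehat\gamma>\gamma_0$ the absolute value is necessary, since otherwise the right side is negative for large $N$. It also appears in the last display of their proof.

We denote the right side of (2) by
$$
B=R_{\max}\Bigl(h^2\sqrt{2L/N}+|h_0-h|\Bigr).
$$
Section 4.2 shows that there is no reward error. Section 4.3 accounts for the change of horizon and completes the proof.

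### 4.2 The Reward Estimation Error Vanishes

**Lemma 4.2.** *Every matched estimate has $\widehat R=R_0$.*

*Proof.* An action $a\ne\pi^E(s)$ never appears with $s$ in $D$, so it cannot outvote $\pi^E(s)$. The two indicators in (1) are therefore never both equal to one. ∎

### 4.3 Changing the Horizon and Deriving the Overall Bound

Fix a policy $\pi$ and a starting state $s$. The expert's lead in true reward at time $t$ is
$$
g_t(s)=\mathbb E^{\pi^E}_s[R_0(s_t,a_t)]-\mathbb E^{\pi}_s[R_0(s_t,a_t)].
$$

**Lemma 4.3 (after [4, 8]).** *For every $\pi$ and $s$,*
$$
0\le V^{\pi^E}_{R_0,\gamma_0}(s)-V^{\pi}_{R_0,\gamma_0}(s)\le\sum_{t\ge0}\widehat\gamma^{\,t}g_t(s)+|h_0-h|\,R_{\max}.\tag{3}
$$

*Proof.* The value difference equals $\sum_t\gamma_0^tg_t(s)$, and it is nonnegative because $\pi^E$ is optimal. We have $|g_t(s)|\le R_{\max}$, and the differences $\gamma_0^t-\widehat\gamma^{\,t}$ never change sign. Hence
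$$
\sum_t(\gamma_0^t-\widehat\gamma^{\,t})\,g_t(s)\le R_{\max}\sum_t|\gamma_0^t-\widehat\gamma^{\,t}|=R_{\max}|h_0-h|.\qquad∎
$$

*Proof of Theorem 4.1.* Take $\pi=\widehat\pi$ in (3). The sum there equals $V^{\pi^E}_{R_0,\widehat\gamma}(s)-V^{\widehat\pi}_{R_0,\widehat\gamma}(s)$. By Lemma 4.2, $\widehat\pi$ is optimal for $(R_0,\widehat\gamma)$, so this sum is at most zero. What remains is the second term of (2). ∎

**Remark.** The argument also handles $\widehat R\ne R_0$. Replacing $R_0$ by $\widehat R$ changes each $\widehat\gamma$-discounted value by at most $h\|\widehat R-R_0\|_\infty$, so the sum in (3) is at most $2h\|\widehat R-R_0\|_\infty$. This recovers [11, Theorem 4.6] and gives (2) whenever $\|\widehat R-R_0\|_\infty\le hR_{\max}\sqrt{L/(2N)}$.

**Remark.** The proof avoids a gap in the original. McDiarmid's inequality in [11, Appendix B.4.3] yields a threshold proportional to $\sqrt N$, whereas the main text uses one proportional to $1/\sqrt N$.

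## 5 Learning from Demonstrations Alone

By Lemma 4.2, producing a matched estimate requires knowing $R_0$. We now ask three questions about algorithms that lack this knowledge.

- **Q.1** For which parameters does (2) hold for a learner?
- **Q.2** Can favorable dynamics or a learned horizon prevent failure?
- **Q.3** What can be guaranteed for every sample size?

### 5.1 Setup

Let $n=|S|\ge2$ and $m=|A|\ge2$. A *learner* is a possibly randomized rule that outputs $(\widehat R,\widehat\gamma)$ and a policy $\widehat\pi$ optimal for that pair. It may use $P$, $D$ and all numerical parameters, including $\gamma_0$, but has no other access to $R_0$. It *fits the data* if $\widehat\pi$ always agrees with every pair in $D$.

For Q.1 and Q.2, the demonstrated states are independent and uniform, as in [11, Appendix B.4.2]. Let $U$ be the number of states absent from $D$.

**Lemma 5.1.** *For a policy $\theta$, let $R_\theta(s,a)=R_{\max}\mathbf 1\{a=\theta(s)\}$. For every $P$ and $\gamma$, the unique optimal policy for $(R_\theta,\gamma)$ is $\theta$, and a policy that differs from $\theta$ at $s$ loses at least $R_{\max}$ from $s$. Consequently $|\Pi_\gamma|=m^n$ for every $\gamma$.*

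*Proof.* The policy $\theta$ earns $R_{\max}$ at every step. A policy that differs at $s$ earns zero on its first step from $s$. Finally, $R_\theta$ has a unique maximizing action in each state. ∎

Thus the hypothesis $\widehat\pi\in\Pi_{\widehat\gamma}$ is automatic, and
$$
L=n\log m+\log\frac n{2\delta}.
$$
The class as defined does not grow with the horizon. The growth asserted in [11, Theorem 4.5] requires a narrower definition, which we consider in Appendix B.

### 5.2 Results

The proofs for this section are in Appendix A.

**Q.1 The Exact Range of Validity.** Call a learner *valid* if (2) holds with probability at least $1-\delta$ for every $P$, $R_0$ and optimal expert.

**Theorem 5.2.** *Fix $n,m,N,\delta$ and $0<\widehat\gamma\le\gamma_0<1$. If $N\le2Lh^2$, every learner is valid. If $N>2Lh^2$, then:*

1. *every learner that fits the data is valid if and only if $\Pr(U=0)\ge1-\delta$;*
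2. *some learner is valid if and only if $\mathbb E[m^{-U}]\ge1-\delta$.*

Intuitively, a nonvacuous bound at every state forces the learner, in the worst case, to recover the whole expert policy.

Since $\Pr(U>0)\le ne^{-N/n}$, every learner that fits the data is valid outside the window
$$
2Lh^2<N<n\log(n/\delta).
$$
The window is empty when $n/\delta\le m^{2h^2}$. Inside it, failure does occur. We show in Appendix A.2 that
$$
\mathbb E[m^{-U}]\le\mathbb E[2^{-U}]\le\frac2n\,e^{N/(n-1)}.\tag{4}
$$
Fix any $m$, $\delta$ and $\widehat\gamma\le\gamma_0$, and take $N=\lfloor2Lh^2\rfloor+1$. Then $N=O(n)$, so the right side of (4) tends to zero. For large $n$, no learner is valid at this sample size.

**Q.2 Failure Occurs for Every Transition Function.**

**Theorem 5.3.** *Let $n=10^4$, $m=2$, $N=6\cdot10^4$, $\gamma_0=1/4$ and $\delta=1/10$. For every $P$ and every learner, including one that selects $\widehat\gamma\in(0,\gamma_0]$ from the data, there is a reward $R_0$ for which (2) holds with probability less than $1/12$.*

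Read as a guarantee for learners, the printed theorem would promise probability at least $9/10$ here.

**Q.3 The Bound Holds for the Averaged Loss.**

**Theorem 5.4.** *Suppose the demonstrated states are independent draws from a stationary distribution $\mu$ of the expert's Markov chain. For every learner that fits the data, with probability at least $1-\delta$,*
$$
\sum_s\mu(s)\Bigl(V^{\pi^E}_{R_0,\gamma_0}(s)-V^{\widehat\pi}_{R_0,\gamma_0}(s)\Bigr)
\le R_{\max}\Bigl(h^2\min\{1,L/N\}+|h_0-h|\Bigr)\le B.
$$

The proof does not use the fact that $\widehat\pi$ was planned with $\widehat\gamma$. This bound therefore does not favor one planning horizon over another.

## 6 Conclusion

For the estimates treated in its original proof, the effective-horizon bound follows from the determinism of the expert and a comparison of geometric series. For learners that see only demonstrations, it holds in the range given by Theorem 5.2 and fails outside it. These results do not contradict the experiments of [11], in which shorter horizons help. They suggest that an explanation should examine how a particular algorithm chooses among the rewards that fit the data.

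## A Proofs for Section 5

### A.1 Proof of Theorem 5.2

Since $h\le h_0$,
$$
B=R_{\max}\Bigl(h_0+h\bigl(h\sqrt{2L/N}-1\bigr)\Bigr).
$$
Thus $B\ge h_0R_{\max}$ exactly when $N\le2Lh^2$. No policy loses more than $h_0R_{\max}$, which proves the first assertion. From now on, assume $N>2Lh^2$.

*Sufficiency.* If $U=0$, a learner that fits the data returns $\pi^E$ and has zero loss. This gives sufficiency in claim 1.

For claim 2, form $\widehat\pi$ by copying the demonstrated actions and guessing independently and uniformly at the other states. Output the reward $R_{\widehat\pi}$, for which $\widehat\pi$ is optimal by Lemma 5.1. Then $\widehat\pi=\pi^E$ with probability $\mathbb E[m^{-U}]$.

*Necessity.* Let every action leave the state unchanged, and let $R_0=R_\theta$, so that $\pi^E=\theta$. A wrong action at $s$ is repeated forever and loses $h_0R_{\max}>B$. Hence (2) holds exactly when $\widehat\pi=\theta$.

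For claim 1, let $\theta$ be constantly $a$. Consider the learner that copies the data, plays a fixed $a'\ne a$ elsewhere, and outputs $R_{\widehat\pi}$. It fits the data and succeeds exactly when $U=0$.

For claim 2, draw $\theta$ uniformly from $A^S$. Given $D$ and the learner's randomness, the actions of $\theta$ at the $U$ unobserved states are independent and uniform. Therefore every learner satisfies
$$
\Pr(\widehat\pi=\theta)\le\mathbb E[m^{-U}].\tag{5}
$$
The left side is an average over $\theta$, so (5) also holds for some fixed $\theta$. This last argument applies to any fixed $P$. ∎

### A.2 Proof of Inequality (4)

Mark each unobserved state independently with probability $1/2$. Let $I_s$ indicate that $s$ is marked, and put $W=\sum_sI_s$. Then $\Pr(W=0)=\mathbb E[2^{-U}]$. For $s\ne s'$,
$$
\mathbb E[I_sI_{s'}]=\tfrac14(1-2/n)^N\le\tfrac14(1-1/n)^{2N}=\mathbb E[I_s]\,\mathbb E[I_{s'}].
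$$
Hence $\operatorname{Var}W\le\mathbb EW$, and Chebyshev's inequality gives
$$
\Pr(W=0)\le\frac1{\mathbb EW}=\frac2n\Bigl(1+\frac1{n-1}\Bigr)^N\le\frac2n\,e^{N/(n-1)}.\qquad∎
$$

### A.3 Proof of Theorem 5.3

Here $L=10^4\log2+\log(5\cdot10^4)<7500=N/8$, so $\sqrt{2L/N}<1/2$. Every permitted $\widehat\gamma$ has $1<h\le h_0=4/3$. Since $h^2/2-h$ increases on this interval,
$$
\frac B{R_{\max}}<\frac{h^2}2-h+\frac43\le\frac89.
$$
If $R_0=R_\theta$, Lemma 5.1 now shows that (2) requires $\widehat\pi=\theta$. By (5) and (4), for some $\theta$ this event has probability at most
$$
2\cdot10^{-4}\,e^{60000/9999}<0.081<\tfrac1{12}.\qquad∎
$$

### A.4 Proof of Theorem 5.4

Let $\varepsilon(\pi)=\mu\{s:\pi(s)\ne\pi^E(s)\}$. A fixed policy with $\varepsilon(\pi)>L/N$ agrees with $D$ with probability $(1-\varepsilon(\pi))^N\le e^{-L}$. There are $m^n$ policies, and $m^ne^{-L}=2\delta/n\le\delta$. So with probability at least $1-\delta$,
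$$
\varepsilon(\widehat\pi)\le\min\{1,L/N\}.
$$

Fix an output with this property. Run $\pi^E$ and $\widehat\pi$ from a common state drawn from $\mu$, using the same transitions until their actions first differ. The expert's state has law $\mu$ at every time, so a disagreement occurs by time $t$ with probability at most $(t+1)\varepsilon(\widehat\pi)$. Before that, the rewards coincide. Thus, for $\pi=\widehat\pi$,
$$
\sum_s\mu(s)g_t(s)\le(t+1)\,\varepsilon(\widehat\pi)\,R_{\max}.
$$
Averaging (3) over $\mu$ and using $\sum_t(t+1)\widehat\gamma^{\,t}=h^2$ gives the first inequality. The second follows from $\min\{1,x\}\le\sqrt{2x}$ for $x\ge0$. ∎

## B A Narrower Policy Class

The claim $|\Pi_0|=1$ in [11, Theorem 4.5] suggests a variant of Definition 3.1 in which the reward-maximizing action at each state is fixed in advance. Theorem 4.1 is unaffected, since its proof does not use the class. The guarantee for learners still fails, as the following example shows.

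Take $A=\{0,1,2\}$, $R_{\max}=1$ and $\widehat\gamma=\gamma_0=1/2$, and fix action $0$ as the reward maximizer everywhere. One state $z$ is absorbing, and action $0$ pays $0.1$ there. At every other state $s$, action $0$ pays $1$ and moves to $z$, while actions $1$ and $2$ stay at $s$. An unknown action $\theta(s)\in\{1,2\}$ pays $0.9$. All remaining rewards are zero.

At $s\ne z$, a policy has value $1.8$ if it plays $\theta(s)$, value $1.1$ if it plays $0$, and value $0$ otherwise. Any mistake there costs at least $0.7$.

Every policy $\pi$ with $\pi(z)=0$ belongs to the narrower class. To see this, move the reward $0.9$ to action $\pi(s)$ when $\pi(s)\ne0$, and remove it otherwise. Membership in the class therefore reveals nothing about $\theta$.

Fix $\delta$ and take $N=100n$. The class has at most $3^n$ members, so
$$
\limsup_{n\to\infty}B\le4\sqrt{(2\log3)/100}<0.6.
$$
For large $n$, inequality (2) thus requires guessing $\theta$ at every unobserved state other than $z$. By the averaging argument for (5), together with (4), every learner has some $\theta$ on which it succeeds with probability at most
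$$
\mathbb E[2^{-(U-1)}]\le\frac4n\,e^{100n/(n-1)}.
$$
This tends to zero as $n\to\infty$. ∎
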